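# From Bernstein to Bessel: How many dimensions does a product of variograms need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $g_1(|\xi|^2)$ and $g_2(|\xi|^2)$ be continuous isotropic variograms, and let $0<\alpha\le\beta$ with $\alpha+\beta\le1$. Porcu and Schilling proved that $g_1(|\xi|^{2\alpha})g_2(|\xi|^{2\beta})$ is a variogram if the two models are permissible in all dimensions. We show that, for a conclusion in $\mathbb R^n$, one finite dimension suffices. The least dimension that works for all $g_1,g_2$ lies between $(2/\alpha-1)n+1$ and $\lceil(2/\alpha-1)(n+2)\rceil$. For $\alpha=\beta=\frac12$ we find it exactly: it is $5$ for $n=1$, $8$ for $n=2$, and $3n+1$ for $n\ge3$.

**Keywords:** Bessel functions; isotropy; moments of gamma type; variograms.

## 1. Introduction

Since Schoenberg [14], the theory of isotropic positive definite functions has come in two versions. Models valid in every Euclidean space are described by Laplace transforms, and models valid in one fixed space by Hankel transforms. The first version is easier to handle, but spatial statistics also needs the second. The spherical and cardinal sine models, for instance, are valid only up to dimension three.

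A *variogram* on $\mathbb R^d$ is the function $\gamma(\xi)=\operatorname{Var}(Z(\xi)-Z(0))$ of a random field with stationary increments. Equivalently, $\gamma$ is even, $\gamma(0)=0$, and for real weights
$$\sum_{i,j}a_ia_j\gamma(\xi_i-\xi_j)\le0\qquad\text{whenever }\sum_ia_i=0.\tag{1}$$
We also say that $\gamma$ is *permissible* in dimension $d$. Write $\mathcal V_d$ for the continuous functions $g$ on $[0,\infty)$ such that $g(|\xi|^2)$ is a variogram on $\mathbb R^d$. These cones decrease with $d$, and their intersection consists of the Bernstein functions vanishing at $0$.

Unlike covariances, variograms cannot be multiplied freely. Ma [11] found that $(1-e^{-a|\xi|})(1-e^{-b|\xi|})$, $a,b>0$, is nevertheless permissible. Porcu and Schilling [13] explained this by a general rule: $g_1(x^\alpha)g_2(x^\beta)$ is a Bernstein function if $g_1$ and $g_2$ are, and $\alpha,\beta\ge0$, $\alpha+\beta\le1$.

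The condition on the exponents cannot be relaxed, as $g_1(x)=g_2(x)=x$ shows. Our subject is the other hypothesis, permissibility in *all* dimensions. For covariances, Golinskii, Malamud and Oridoroga [7] found the exact dimension of validity of a product of two Schoenberg kernels. We know of no corresponding result for variograms.

Suppose that $0<\alpha\le\beta$, $\alpha+\beta\le1$, and that the product is wanted in $\mathbb R^n$. We prove that the rule fails for some $g_1,g_2\in\mathcal V_d$ if $d<(2/\alpha-1)n+1$. We also prove that it holds for all $g_1,g_2\in\mathcal V_d$ if $d\ge(2/\alpha-1)(n+2)$. The lower bound is therefore sharp up to a term independent of $n$. The same bounds hold for any number of factors, with $\alpha$ the smallest exponent.

For Ma's exponents $\alpha=\beta=\frac12$ we close the gap. The critical dimensions for $n=1,2,3,\dots$ are
$$5,\ 8,\ 10,\ 13,\ 16,\ 19,\ \dots$$
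The line and the plane are exceptions to the law $3n+1$. There, $d=3n+1$ makes each factor permissible in $\mathbb R^n$, yet the product can fail. For other exponents we do not determine the exact value.

Section 2 gathers the tools. Section 3 proves the general bounds, and Section 4 treats products of Ma's type.

## 2. Bessel functions and gamma quotients

Standard formulas for Bessel functions are taken from [15]. Put
$$\omega_m(x)=\sum_{j\ge0}\frac{(-x)^j}{j!\,(m)_j},\qquad \Lambda_\nu(x)=\omega_{\nu+1}(x^2/4)=\Gamma(\nu+1)(2/x)^\nu J_\nu(x).$$
Then $\omega_{d/2}(t|\xi|^2)$ is the characteristic function of the uniform law on the sphere of radius $2\sqrt t$ in $\mathbb R^d$. Let $\mathcal P_d$ be the set of continuous $f$ such that $f(|\xi|^2)$ is positive definite on $\mathbb R^d$. Averaging the Bochner and Lévy–Khinchine formulas over rotations gives the following; see [14, 2].

**Theorem 1.** *The class $\mathcal P_d$ consists of the functions $\int_{[0,\infty)}\omega_{d/2}(tx)\,\sigma(dt)$ with $\sigma$ a finite positive measure. The class $\mathcal V_d$ consists of the functions $ax+\int_{(0,\infty)}(1-\omega_{d/2}(tx))\,\sigma(dt)$ with $a\ge0$, $\sigma\ge0$ and $\int\min(t,1)\,\sigma(dt)<\infty$.*

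Since $x=\lim_{t\downarrow0}m(1-\omega_m(tx))/t$, a product rule for $\mathcal V_d$ need only be checked on the *generators* $1-\omega_{d/2}(tx)$. From $\omega_m'=-\omega_{m+1}/m$ we get the usual dimension walk
$$f\in\mathcal P_{n+2}\quad\Longrightarrow\quad \int_0^xf(y)\,dy\in\mathcal V_n.\tag{2}$$
We also need Weber's integral, which converges absolutely in the stated range:
$$\int_0^\infty x^{s-1}\omega_m(x)\,dx=\frac{\Gamma(m)\Gamma(s)}{\Gamma(m-s)},\qquad 0<s<\tfrac m2-\tfrac14.\tag{3}$$

If $f$ is continuous and vanishes at infinity, then
$$f(0)-f\in\mathcal V_n\iff f\in\mathcal P_n.\tag{4}$$
For the non-trivial direction, take weights with arbitrary sum $a$. Add $J$ points of weight $-a/J$, far from the others and from one another, apply (1), and let $J\to\infty$.

The next criterion is well known; see Karp and Prilepkina [10]. Set $\varphi_a(y)=ye^{-ay}/(1-e^{-y})$.

**Lemma 2.** *Let $R(u)=\prod_i\Gamma(A_iu+a_i)/\prod_j\Gamma(B_ju+b_j)$, with $A_i,B_j>0$ and $a_i,b_j\ge0$. If*
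$$\sum_iA_i\varphi_{a_i}(x/A_i)-\sum_jB_j\varphi_{b_j}(x/B_j)\ge0\qquad(x>0),$$
*then $R(u)=\int v^u\sigma(dv)$ for $u>0$, with a positive measure $\sigma$ on $(0,\infty)$.*

Indeed, the displayed difference has Laplace transform $(\log R)''$. Thus $R(1+z)/R(1)$, $z>-1$, is the Laplace transform of an infinitely divisible law on $\mathbb R$.

The following consequence is also known [4]. Its use with Bessel functions follows Kadankova, Simon and Wang [9].

**Corollary 3.** *Let $0<a_1\le a_2$, $a_1\le b_1\le b_2$ and $a_1+a_2\le b_1+b_2$. There is a random variable $W\in(0,1]$ with*
$${}_1F_2(p;b_1,b_2;-x^2)=\mathbb E\,{}_1F_2(p;a_1,a_2;-x^2W^2).$$

Here $e^{-a_1x}+e^{-a_2x}\ge e^{-b_1x}+e^{-b_2x}$ by convexity. Lemma 2 provides $W$ with $\mathbb EW^{2j}=(a_1)_j(a_2)_j/((b_1)_j(b_2)_j)$, and $W\le1$ because these moments are bounded.

From now on, $\nu=n/2$ and $p=(n+1)/2$. We apply the corollary to
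$$\Lambda_\nu(x)^2={}_1F_2(p;p+\tfrac12,2p;-x^2),\qquad \kappa(x):=\Lambda_{\nu-1}(x)\Lambda_\nu(x)={}_1F_2(p;p+\tfrac12,2p-1;-x^2).\tag{5}$$

**Lemma 4.** *Let $c=\nu+1$, $K(x)=\pi xJ_\nu(x)^2$ and $\bar K(x)=x^{-1}\int_0^xK$. Put $Q_0=(4n+5)/(n+2)^2$ and $\delta_0=(4n+5)^{-1/2}$.*

(i) *For $n\ge1$ and $0\le x\le c$, we have $\Lambda_\nu(x)\ge\exp(-(1-\log2)x^2/c)$.*

(ii) *For $n\ge2$, we have $K\le2/Q_0$ and $\bar K\le1+\delta_0$ on $(0,\infty)$, and $\bar K\ge(1-\delta_0)Q_0$ on $[c,\infty)$.*

(iii) *For $n\ge2$, we have $\kappa(x')\le\kappa(x)$ whenever $0\le x\le c$ and $x'\ge x$.*

*Proof.* (i) For $0<x\le c$ let $\bar r=x/(c+\sqrt{c^2-x^2})$, so that $1/\bar r=2c/x-\bar r$. The ratios $r_j=J_{\nu+j+1}(x)/J_{\nu+j}(x)$ satisfy $1/r_j=2(c+j)/x-r_{j+1}$ and tend to $0$ from above. Downward induction gives $J_{\nu+j}(x)>0$ and $r_j\le\bar r$ for all $j\ge0$. Now $r_0=-\Lambda_\nu'/\Lambda_\nu$, the quotient $\bar r/x$ increases, and $\int_0^c\bar r\,dx=c(1-\log2)$. This proves (i).

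(ii) The same bound with $\nu+1$ in place of $\nu$ gives $r_1\le x/(c+1)$. Since $c\ge2$,
$$xr_0\le\frac{c(c+1)}{c+2}\le\nu+\tfrac12\qquad(0<x\le c).\tag{6}$$
Hence $y=\sqrt{\pi x/2}\,J_\nu$ increases on $(0,c]$.

We have $y''+Qy=0$, where $Q=1-(\nu^2-\frac14)/x^2$ and $Q(c)=Q_0$. The energy $\mathcal E=y'^2+Qy^2$ increases to $1$, while $\mathcal E/Q$ decreases to $1$ on $[c,\infty)$. Differentiation shows that
$$K=2y^2,\qquad\bar K=\mathcal E-yy'/x.$$
On $[c,\infty)$ we have $Q_0\le\mathcal E\le1$, $y^2\le1/Q_0$ and $|yy'|/x\le\mathcal E/(2x\sqrt Q)\le\delta_0\mathcal E$. On $(0,c]$ we have $yy'\ge0$. The claims follow.

(iii) Let $j_\nu$ denote the first positive zero of $J_\nu$. By (6), $J_{\nu-1}/J_\nu\ge(\nu-\frac12)/x$ on $(0,c]$, so $j_{\nu-1}>c$. Sturm's comparison of $y$ with $\cos(x-c)$ gives $j_\nu\ge c+\pi/2$. The function $\kappa$ decreases on $[0,j_{\nu-1}]$ and is non-positive on $[j_{\nu-1},j_\nu]$. It remains to prove $\kappa(x')\le\kappa(c)$ for $x'\ge j_\nu$.

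Write $\Lambda=\Lambda_{\nu-1}$. Sonine's function $\Sigma=\Lambda^2+\Lambda'^2$ decreases, and
$$\kappa=-\frac{2\nu}x\Lambda\Lambda'=\frac\nu x\,\Sigma\,\frac{2z}{1+z^2},\qquad z=\frac{J_{\nu-1}}{J_\nu}.$$
If $z(c)>1$, then $z(x^*)=1$ for some $x^*\in(c,j_{\nu-1})$, and $\kappa(x')\le\kappa(x^*)\le\kappa(c)$.

If $z(c)\le1$, it suffices to show that $(1-z)^2/(2z)\le\pi/(2c)$ at $x=c$. For $n\ge3$, the bound $z(c)\ge1-3/(2c)$ makes the left side at most $9/(4c(2c-3))\le9/(8c)$. For $n=2$, use $z(2)=J_0(2)/J_1(2)>0.38$. ∎

## 3. Products of variograms and the loss of dimension

We begin with the result whose hypothesis is under examination.

**Theorem 5** (Porcu and Schilling [13]). *If $g_1,\dots,g_r$ are Bernstein functions, $\alpha_i\ge0$ and $\sum\alpha_i\le1$, then $\prod_ig_i(x^{\alpha_i})$ is a Bernstein function.*

**Definition 6.** Let $D_n(\alpha_1,\dots,\alpha_r)$ be the least $d$ such that $\prod_ig_i(x^{\alpha_i})\in\mathcal V_n$ for all $g_1,\dots,g_r\in\mathcal V_d$.

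**Theorem 7.** *Let $n\ge1$, $r\ge2$, $\alpha_i>0$, $\sum\alpha_i\le1$ and $\alpha=\min_i\alpha_i$. Then*
$$\Big(\frac2\alpha-1\Big)n+1\ \le\ D_n(\alpha_1,\dots,\alpha_r)\ \le\ \Big\lceil\Big(\frac2\alpha-1\Big)(n+2)\Big\rceil.$$

Both bounds rest on the effect of a power substitution on one Bessel kernel.

**Proposition 8.** *Let $0<\alpha<1$, $N=1/\alpha$, $k=n/2$ and $m\ge1$.*

(i) *If $\omega_m(x^\alpha)\in\mathcal P_n$, then $m\ge(2N-1)k+\frac12$.*

(ii) *If $n\ge3$ and $m\ge\max(2N-1,3)\,k+1$, then $\omega_m(x^\alpha)\in\mathcal P_n$.*

*Proof.* Put $L=N-1$ and
$$M(s)=\frac{\Gamma(m)}{\Gamma(k)}\,\frac{\Gamma(1+Ns)\Gamma(k-s)}{\Gamma(1+s)\Gamma(m-Ns)}.$$

(i) Let $X$ have characteristic function $\omega_m(|\xi|^{2\alpha})$, and let $Z=|X|^2/4$. Integration against a Gaussian gives
$$\mathbb Ee^{-Z/\tau}=\frac{\tau^k}{\Gamma(k)}\int_0^\infty e^{-\tau x}x^{k-1}\omega_m(x^\alpha)\,dx.$$
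Multiply by $\tau^{-s-1}$, integrate, and use (3). This yields $\mathbb EZ^{-s}=M(s)$ for small $s>0$. The Laplace transform of a positive measure is singular at its abscissa of convergence [16, Chapter II]. The identity therefore persists for $0<\operatorname{Re}s<k$, where $M$ is analytic.

Fix $\sigma\in(0,k)$. By Stirling's formula, as $\tau\to\infty$,
$$M(\sigma+i\tau)\sim c_1\tau^{\eta}e^{i\theta(\tau)},\qquad \eta=2L\sigma+k-m,\quad\theta(\tau)=2L\tau\log\tau+c_2\tau,$$
with $c_1\ne0$ and $c_2$ real. Boundedness on vertical lines, as used in [8], would give only $\eta\le0$. We use the phase as well:
$$\int_R^{2R}M(\sigma+i\tau)e^{-i\theta(\tau)}\,d\tau=\mathbb E\Big[Z^{-\sigma}\int_R^{2R}e^{-i(\theta(\tau)+\tau\log Z)}\,d\tau\Big].$$
The left side has exact order $R^{\eta+1}$. Since $\theta''\ge L/R$, van der Corput's lemma bounds the inner integral by $O(R^{1/2})$, uniformly in $Z$. So $\eta\le-\frac12$. Let $\sigma\uparrow k$.

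(ii) For $m'>m$, the function $\omega_{m'}$ is a beta scale mixture of $\omega_m$. We may thus assume equality in the hypothesis. Then
$$m=Nk+a+1+\delta,\qquad a=Lk,\quad\delta=2k(1-L)_+.$$
With $u=k-s$, the function $M(s)$ is a positive multiple of
$$\frac{\Gamma(Lu)\Gamma(1+Ls)}{\Gamma(Lu+\frac12)\Gamma(Lu+a+1)}\cdot\frac{\Gamma(1+Ns)}{\Gamma(1+s)\Gamma(1+Ls)}\cdot\frac{\Gamma(u)\Gamma(Lu+\frac12)\Gamma(Lu+a+1)}{\Gamma(Lu)\Gamma(Nu+a+1+\delta)}.$$
We show that each factor is the Mellin transform of a positive measure for $0<s<k$.

The first equals $2\sqrt\pi\int_0^\infty x^{-2Lu}J_{a+1/2}(x)^2\,dx$ by the Weber–Schafheitlin formula; this is the building block of [9]. The second is a binomial moment function (compare [12]). It satisfies Lemma 2 because $\varphi_1$ decreases and $N=1+L$. For the third, Lemma 2 asks that
$$N\varphi_{a+1+\delta}(x/N)\le L\varphi_{a+1}(x/L)+\varphi_1(x)+\frac x{e^{x/(2L)}+1}.\tag{7}$$
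For any $a\ge0$ and $y=x/\lambda$,
$$\frac{\partial}{\partial\lambda}\big[\lambda\varphi_{a+1}(x/\lambda)\big]=e^{-ay}\big(ay\,\varphi_1(y)+\varphi_{1/2}(y)^2\big)\le(1+ay)e^{-ay}.\tag{8}$$

Suppose $L\le\frac12$. Then $a+\delta\ge Nk$. Integrating (8), with $0$ in place of $a$, over $L\le\lambda\le N$ bounds the left side of (7) by
$$e^{-kx}\big(L\varphi_1(x/L)+1\big)=L\varphi_{a+1}(x/L)+e^{-kx}.$$
This suffices, since $e^{-kx}\le e^{-x}\le\varphi_1(x)$.

Suppose $L\ge\frac12$. Then $a/N\ge\frac12$, because $k\ge\frac32$. By (8) and $\varphi_0(x)\ge1+x/2$,
$$N\varphi_{a+1}(x/N)-L\varphi_{a+1}(x/L)\le(1+\tfrac x2)e^{-x/2}\le\varphi_{1/2}(x)=\varphi_1(x)+\frac x{e^{x/2}+1}.$$
For $L\ge1$ this implies (7). For $\frac12\le L<1$, multiply by $e^{-\delta x/N}$ and use $\delta/N\ge\frac1{2L}-\frac12$.

Since $M(0+)=1$, there is now a random variable $Z>0$ with $\mathbb EZ^{-s}=M(s)$. By (3), the functions $\mathbb E\,\omega_k(xZ)$ and $\omega_m(x^\alpha)$ have the same Mellin transform for small $s>0$. They coincide, and the former lies in $\mathcal P_n$. ∎

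*Proof of Theorem 7.* Suppose the product rule holds in dimension $d$. As the lower bound exceeds $2$, we may assume $d\ge2$. Say $\alpha_1=\alpha$. Take $g_1=1-\omega_{d/2}$ and $g_i(x)=1-e^{-tx}$ for $i\ge2$, and let $t\to\infty$. Then $1-\omega_{d/2}(x^\alpha)\in\mathcal V_n$. The lower bound follows from (4) and Proposition 8(i).

Now let $d\ge(2/\alpha-1)(n+2)$ and $m=d/2$. Take generators $g_i(x)=1-\omega_m(t_ix)$ and let $h(x)=\prod_ig_i(x^{\alpha_i})$. We differentiate as in [13]:
$$h'(x)=x^{\sum\alpha_i-1}f(x),\qquad f(x)=\sum_i\alpha_i\,g_i'(x^{\alpha_i})\prod_{j\ne i}\int_0^1g_j'(vx^{\alpha_j})\,dv.$$
Here $g_i'(x)=(t_i/m)\,\omega_{m+1}(t_ix)$. Since $\alpha\le\frac12$, Proposition 8(ii) applies to each $\alpha_i$, with $m+1$ and $n+2$ in place of $m$ and $n$. Hence $f\in\mathcal P_{n+2}$.

The power $x^{\sum\alpha_i-1}$ is a positive mixture of the functions $e^{-\tau x}$, $\tau\ge0$. Apply (2) to $e^{-\tau x}f(x)$ and integrate in $\tau$ to get $h\in\mathcal V_n$. Fubini's theorem applies because $f$ is bounded and $\sum\alpha_i>0$. ∎

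**Remark 9.** Only one factor in the counterexample has limited validity. For instance, $1-\sin|\xi|/|\xi|$ is a variogram on $\mathbb R^3$, but
$$\Big(1-\frac{\sin\sqrt{|\xi|}}{\sqrt{|\xi|}}\Big)\big(1-e^{-t|\xi|}\big)$$
is not a variogram even on the line once $t$ is large.

## 4. Products of Ma's type

**Theorem 10.** *We have $D_1(\frac12,\frac12)=5$, $D_2(\frac12,\frac12)=8$, and $D_n(\frac12,\frac12)=3n+1$ for all $n\ge3$.*

Throughout this section, $d\in\{3n+1,3n+2\}$, $m=d/2$ and $\mu=m-n$. Define
$$G(t)=\sum_{j\ge0}\frac{(-1)^j(p)_j}{j!}\frac{t^{2j+1}}{(m)_{2j+1}}=\frac tm\,{}_1F_2\Big(p;\frac{m+1}2,\frac{m+2}2;-\frac{t^2}4\Big).$$
By Corollary 3 and (5),
$$G(t)=\frac tm\,\mathbb E\,\Lambda_\nu(tW/2)^2\qquad\text{for some }W\in(0,1].\tag{9}$$
The positivity of $G$ is classical: it amounts to the complete monotonicity of $x^{-\mu}(1+x^2)^{-p}$; see [1, 5, 6, 3]. That settles the case of one factor. For two factors we need a subadditivity property of $G$.

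Let $X,Y$ be independent and uniform on the spheres of radii $\sqrt s,\sqrt t$ in $\mathbb R^d$. Write $S_{s,t}f=\mathbb Ef(|X+Y|^2)$.

**Lemma 11.** *We have $D_n(\frac12,\frac12)\le d$ if and only if*
$$S_{s,t}G\le G(s)+G(t)\qquad\text{for all }s,t>0.\tag{10}$$

*Proof.* Let $P(a)=a(1+a^2)^{-p}$. Integration against $e^{-t/a}t^{m-1}dt/(\Gamma(m)a^m)$ sends $\omega_m(tr)$ to $e^{-ar}$. It sends $G(t/r)$ to $P(a/r)$, termwise for $a<r$ and then by analytic continuation, since $0\le G(t)\le t/m$.

The Poisson formula reads $e^{-a|\xi|}=c_n\int_{\mathbb R^n} e^{i\xi\cdot\eta}|\eta|^{-n}P(a/|\eta|)\,d\eta$, with $c_n>0$. Tonelli's theorem at $\xi=0$ and uniqueness of Laplace transforms now give the absolutely convergent representation
$$\omega_m(t|\xi|)=c_n\int_{\mathbb R^n}e^{i\xi\cdot\eta}|\eta|^{-n}G(t/|\eta|)\,d\eta.\tag{11}$$

By independence, $\omega_m(sr)\omega_m(tr)=\mathbb E\,\omega_m(|X+Y|^2r)$. Hence $1-(1-\omega_m(s|\xi|))(1-\omega_m(t|\xi|))$ has the spectral density
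$$c_n|\eta|^{-n}\big(G(s')+G(t')-S_{s',t'}G\big),\qquad s'=s/|\eta|,\quad t'=t/|\eta|.$$
Apply (4) and Bochner's theorem. ∎

To describe $G$ for large $t$, put $C=\Gamma(m)/\Gamma(\mu)$ and $\psi(t)=t^nG(t)/C$.

**Lemma 12.** *Let $d=3n+1$, $\rho=2^{1-p}$ and*
$$w(v)=\tfrac12\rho\,p(p-1)\,{}_2F_1\big(1-\tfrac p2,\tfrac{3-p}2;2;1-v^2\big).$$
*Then $\rho+\int_0^1w=1$ and*
$$\psi(t)=\rho K(t/2)+\int_0^1K(tv/2)\,w(v)\,dv.$$
*For $p\ge3$, $w$ is non-increasing. For $p=\frac52$, it increases from $2/\pi$ to $w(1)<0.663$.*

*Proof.* Termwise integration, Gauss's summation theorem and the duplication formula give, for $z\ge0$,
$$\rho+\int_0^1v^zw(v)\,dv=\rho\,{}_2F_1\big(-\tfrac p2,\tfrac{1-p}2;\tfrac{1+z}2;1\big)=\frac{2^z\,\Gamma(\frac{1+z}2)\Gamma(p+\frac z2)}{\sqrt\pi\,\Gamma(p+z)}.$$
Insert this, with $z=2p+2j$, into
$$K(x)=\sqrt\pi\sum_j\frac{(-1)^j\Gamma(p+j)\,x^{2p+2j}}{j!\,\Gamma(p+j+\frac12)\Gamma(2p+j)}.$$
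The result is the series of $\psi$. By Euler's transformation, the derivative of the ${}_2F_1$ in $w$ has the constant sign of $(p-2)(p-3)$. Gauss's theorem gives $w(0)$. ∎

**Lemma 13.** *For $0<s\le t$,*
$$\mathbb E|X+Y|^{-2n}\le\min\big\{\varepsilon\,(st)^{-n/2},\ t^{-n}e^{-\lambda s/t}\big\},\qquad \varepsilon=\frac{\Gamma(m)\Gamma(2\mu-1)}{\Gamma(\mu)\Gamma(m+\mu-1)},\quad\lambda=\frac{n(\mu-1)}m.$$
*The first bound is an equality for $s=t$.*

*Proof.* Let $U$ be the cosine of the angle between $X$ and $Y$. Then $|X+Y|^2\ge\sqrt{st}\,(2+2U)$, and a beta integral gives $\mathbb E(2+2U)^{-n}=\varepsilon$.

For $s<t$, Pizzetti's expansion of the spherical mean gives $\mathbb E|X+Y|^{-2n}=t^{-n}F(s/t)$, where $F={}_2F_1(n,1-\mu;m;\cdot)>0$. Let $H=F'+\lambda F$ and $e_0=n-\mu+2>0$. The hypergeometric equation becomes
$$u(1-u)H'+\big(m-e_0u-\lambda u(1-u)\big)H=-\lambda u\big(e_0+\lambda(1-u)\big)F\le0.$$
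The integrating factor vanishes like $u^m$ at $0$. Hence $H\le0$ and $F(u)\le e^{-\lambda u}$. Fatou's lemma covers $s=t$. ∎

We shall prove (10) in four regions of the $(s,t)$-plane. The next proposition supplies the estimates. Put $T=n+2$, $b=p/((m+1)(m+2))$ and $A=mC/T^n$, and let
$$q(t)=t^{1-m}(t^{m-1}G)'={}_1F_2\big(p;\tfrac m2,\tfrac{m+1}2;-\tfrac{t^2}4\big),\qquad \ell(t)=(tq)'=tG''+mG'.$$

**Proposition 14.** *Let $d=3n+2$ if $n\le2$, and $d=3n+1$ if $n\ge3$.*

(a) *We have $q(t')\le q(t)$ whenever $0\le t\le T$ and $t'\ge t$.*

(b) *For $t>0$, we have $\ell(t)\le(1-bT)(T/t)^\gamma$, where $\gamma=\frac12$ for $n=1$ and $\gamma=1$ otherwise.*

(c) *There are positive constants with $\psi\le\psi^*$ on $(0,\infty)$, $\psi\ge\psi_*$ on $[T,\infty)$ and $\varepsilon\psi^*\le2\psi_*$, such that*
$$\Theta(s):=s\exp(\lambda s/T-1.23\,bs^2)\ge A(\psi^*-\psi_*)\qquad(\sqrt T\le s\le T).$$

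*Proof.* For $n\ge2$, Corollary 3 gives $q(t)=\mathbb E\,\kappa(tW'/2)$ with $W'\in(0,1]$. So (a) follows from Lemma 4(iii).

Comparison of power series shows that
$$\ell(t)=\mathbb E\cos(tV),\qquad V=\sqrt{B_1B_2},$$
with independent $B_1\sim\operatorname{Beta}(\frac32,\frac m2-1)$ and $B_2\sim\operatorname{Beta}(p,\frac m2-p)$. In particular, $\ell\le1$.

Since $\log\Theta$ is concave, its lower bound need only be checked at the endpoints. For $n\le3$ we use the following constants, which satisfy the numerical conditions in (c).

| $n$ | $b$ | $\lambda$ | $\varepsilon$ | $A$ | $\psi^*$ | $\psi_*$ | $\Theta(\sqrt T)$ | $\Theta(T)$ |
|---|---|---|---|---|---|---|---|---|
| 1 | 4/63 | 1/5 | 3/4 | 5/4 | 1.53 | 0.62 | $>1.5$ | $>1.8$ |
| 2 | 1/20 | 1/2 | 1/2 | 3/2 | 1.6 | 0.44 | $>2$ | $>2.4$ |
| 3 | 1/21 | 3/5 | 2/5 | 24/25 | 1.6 | 0.44 | $>2.1$ | $>2.1$ |

*The case $n=1$.* Here $V\sim\operatorname{Beta}(2,\frac12)$. With $I_j=\int_0^1e^{itu}u^j(1-u)^{-1/2}du$, we have
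$$\psi=1-\tfrac12\operatorname{Re}I_0,\qquad tq=\tfrac34\operatorname{Im}I_0,\qquad\ell=\tfrac34\operatorname{Re}I_1.$$
Moving the path to the vertical rays above $0$ and $1$ gives, for $j=0,1$,
$$I_j=e^{i(t-\pi/4)}\sqrt{\pi/t}\,\Big(1+\frac i{2t}\Big)^j+i\int_0^\infty e^{-tv}(iv)^j(1-iv)^{-1/2}\,dv.$$
The number $(1-iv)^{-1/2}$ has modulus at most $1$, positive real part, and imaginary part in $[0,v/2]$.

The function $q(t)=\mathbb E[\sin(tV)/(tV)]$ decreases on $[0,4]$, and four terms of its alternating series give $q(3)>0.27$. For $t\ge4$ we have $q\le\frac3{4t}(\sqrt{\pi/t}+1/t)<0.22$. This proves (a).

For $t\ge1.96$ we have $\sqrt t\,\ell\le\frac34\sqrt{\pi(1+1/(4t^2))}<1.4$. For smaller $t$, the bound $1.4$ follows from $\ell\le1$. Since $1.4<\frac{17}{21}\sqrt3$, (b) holds.

Finally,
$$0\le\psi(t)-1+\tfrac12\sqrt{\pi/t}\,\cos(t-\pi/4)\le1/(4t^2).$$
Thus $\psi\ge1$ on $[3,7\pi/4]$, and $\psi\ge1-1/\sqrt7>0.62$ beyond. Also $\psi<1.53$ on $[\pi,\infty)$, and $\psi$ increases on $[0,\pi]$.

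*The case $n=3$.* Now $V$ has the unimodal density $12u^2(1-u)$, with maximum $16/9$. Integration by parts gives $t\ell\le32/9<T(1-bT)$. Moreover,
$$\psi(t)=1+\frac{\cos t}2-\frac{3\sin t}{2t},\qquad|\psi(t)-1|\le\tfrac12\sqrt{1+9/t^2}.\tag{12}$$
The signs of sine and cosine give $\psi\le1.5$ on $(0,3\pi/2]$ and $\psi\ge0.5$ on $[\pi,2\pi]$. Together with (12), this yields $\psi\le1.6$ everywhere and $\psi\ge0.44$ on $[\pi,\infty)$.

*The case $n=2$.* For both $n=2$ and $n=3$, the function $t\psi(t)$ has Laplace transform $x^{-2}(1+x^2)^{-p}$. If $B\sim\operatorname{Beta}(\frac32,\frac12)$, then $\mathbb E(1+Bx^2)^{-2}=(1+x^2)^{-3/2}$. So $\psi(t)$ is the mean of the function in (12) at $t/\sqrt B\ge t$, and inherits both bounds.

Next, $q(t)=6t^{-3}\int_0^tuJ_1(u)\,du$. Therefore
$$t\ell(t)=6J_1(t)+\frac{12}tJ_0(t)-\frac{12}{t^2}\int_0^tJ_0.$$
Classically, the last integral is non-negative and $J_0^2+J_1^2$ decreases. The latter is below $0.183$ at $t=3$. By Cauchy–Schwarz, $t\ell\le6\sqrt{0.183\cdot13/9}<3.2=T(1-bT)$ for $t\ge3$. For $t\le3$, use $\ell\le1$.

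*The case $n\ge4$.* Here $p\ge\frac52$, $m=3p-1$, $\mu=p$, $T=2p+1$ and $bT=(2p+1)/(9p+3)<\frac14$.

The density $f$ of $\sqrt{B_1}$ is proportional to $u^2(1-u^2)^h$, where $h=\frac m2-2\ge\frac54$. Integration by parts gives
$$\frac{t\ell(t)}T\le\frac{2\max f}T\;\mathbb EB_2^{-1/2}=\Big(1+\frac1h\Big)^{-h}\chi(p),\qquad\chi(p)=\frac{4(3p-2)\Gamma(p-\frac12)}{\sqrt\pi\,(2p+1)\Gamma(p)}.$$
The first factor is at most $1.8^{-5/4}<0.48$. Also $\chi(\frac52)=44/(9\pi)<1.56$, $\chi(3)=\frac32$, and
$$\frac{\chi(p+1)}{\chi(p)}=\frac{(3p+1)(4p^2-1)}{2p(3p-2)(2p+3)}<1.$$
Hence $t\ell/T<\frac34$, which proves (b).

For (c), take $\psi^*=2.03$ and $\psi_*=(1-\delta_0)Q_0\min w$. The lower bound on $\psi$ follows from Lemmas 12 and 4(ii).

If $n=4$, those lemmas give
$$\psi\le2^{-3/2}\cdot\tfrac{24}7+0.663\,(1+21^{-1/2})<2.03,\qquad\psi_*>0.29.$$
Since $\varepsilon=33/128$, we have $\varepsilon\psi^*<2\psi_*$.

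If $n\ge5$, then $\delta_0\le0.2$ and $2/Q_0\le p+1$. The weight $w$ is a positive mixture of indicators of intervals $[0,v]$. Therefore
$$\psi\le\rho(p+1)+1.2(1-\rho)\le1.9,\qquad\psi_*\ge0.8\,\rho\,\frac{p(p-1)}{p+1}\ge1.2\rho.$$
Moreover, $\varepsilon\le\rho$. This holds for $n=4$, and for $n=5$, where $\varepsilon=\frac16$. Raising $n$ by $2$ halves $\rho$ and multiplies $\varepsilon$ by $(27p^2-3)/(64p^2-4)<\frac12$. Thus $\varepsilon\psi^*\le2\psi_*$.

It remains to bound $\Theta$. The remainder in Stirling's formula decreases, so $\Gamma(3p)/\Gamma(p)\le3^{-1/2}(27p^2/e^2)^p$. Also $T^{2p}\ge1.2^5(2p)^{2p}$. Hence
$$A\psi^*=\frac{2.03\,\Gamma(3p)}{\Gamma(p)\,T^{2p-1}}\le0.472\,Te^{-0.09p}.$$
The quotient $\lambda/\sqrt T$ increases with $p$ and exceeds $0.37$, so $\Theta(\sqrt T)>1.05\sqrt T$. This is enough, since maximising in $p$ gives $\sqrt Te^{-0.09p}<2.12$.

At the other endpoint, $\lambda\ge\frac23p-\frac79$ and $bT^2\le\frac49p+0.301$. Thus
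$$\Theta(T)\ge Te^{0.12p-1.15}\ge0.53\,Te^{-0.09p}.\qquad∎$$

*Proof of Theorem 10.* Theorem 7 gives $D_n(\frac12,\frac12)\ge3n+1$.

Let $n\le2$ and $d=3n+1$. The function $K$ is bounded, and $K(t/2)=1+\cos(t-\pi p)+o(1)$. By Lemma 12 and the Riemann–Lebesgue lemma,
$$\psi(t)=1+\rho\cos(t-\pi p)+o(1).$$
The variable $R=2+2U$ has a density, and $\mathbb ER^{-n}=\varepsilon$. So the same lemma gives $t^nS_{t,t}G/C=\mathbb E[R^{-n}\psi(tR)]\to\varepsilon$. Consequently,
$$\liminf_{t\to\infty}\frac{t^n}C\big(2G(t)-S_{t,t}G\big)=2(1-\rho)-\varepsilon=\begin{cases}-1,&n=1,\\ \frac{11}8-\sqrt2,&n=2.\end{cases}$$
Both values are negative, so (10) fails.

Now let $d$ be as in Proposition 14. By (9), $mG(s)/s=1-bs^2+\cdots$ is a characteristic function, and $\mathbb EW^2=8(\nu+1)b$. Lemma 4(i), Jensen's inequality and $4(1-\log2)<1.23$ give the second of the following bounds:
$$G(s)\ge\frac sm(1-bs^2),\qquad G(s)\ge\frac sm\,e^{-1.23\,bs^2}\quad(s\le T).\tag{13}$$
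We verify (10) for $s\le t$.

*Region 1: $t\le T$.* The vector field $\Xi(z)=zG(|z|^2)/|z|^2$ on $\mathbb R^d$ has divergence $2q(|z|^2)$, and
$$S_{s,t}G=\mathbb E[X\cdot\Xi(X+Y)]+\mathbb E[Y\cdot\Xi(X+Y)].$$
Condition on $Y$. By the divergence theorem, the first term is $s/m$ times the mean of $q(|z|^2)$ over the ball of radius $\sqrt s$ about $Y$. By (a), this mean is largest for the ball about $0$, for which the term equals $G(s)$. Likewise, the second term is at most $G(t)$.

*Region 2: $s\le\sqrt T$ and $t\ge T$.* Darboux's equation for spherical means reads
$$\partial_s\big(s^m\partial_sS_{s,t}G\big)=s^{m-1}S_{s,t}\ell.$$
Since $|z|^{-2\gamma}$ is superharmonic in $\mathbb R^d$, (b) gives $S_{s,t}\ell\le1-bT$ for every $s$. Integrating twice and using (13),
$$S_{s,t}G-G(t)\le\frac sm(1-bT)\le G(s).$$

*Region 3: $\sqrt T\le s\le T\le t$.* The function $t^{-n}e^{-\lambda s/t}$ decreases for $t\ge s$, because $\lambda<n$. By Lemma 13, (c) and (13),
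$$S_{s,t}G-G(t)\le Ct^{-n}\big(\psi^*e^{-\lambda s/t}-\psi_*\big)\le\frac Am(\psi^*-\psi_*)\,e^{-\lambda s/T}\le G(s).$$

*Region 4: $s\ge T$.* By Lemma 13 and (c),
$$S_{s,t}G\le C\varepsilon\psi^*(st)^{-n/2}\le C\psi_*(s^{-n}+t^{-n})\le G(s)+G(t).$$
Lemma 11 completes the proof. ∎

**Remark 15.** The two exceptional cases give explicit examples. By (11), $1-\omega_2(|\xi|)$ is a variogram on $\mathbb R$, and $1-\omega_{7/2}(|\xi|)$ is a variogram on $\mathbb R^2$. Since (10) fails on the diagonal, neither square is a variogram on the respective space.
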